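# Limits of Local Pivoting in the Relaxation Method for Linear Programs with Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Bertsekas make their relaxation method for linear programs with side constraints finite by giving up either line minimization or exact complementary slackness. We ask whether a good pivoting rule could make this unnecessary. Call a run *local* if it reads its directions from Tucker tableaus in which only balanced variables are basic. We give a four-node network, with one price fixed and one side constraint, on which every local run of the unmodified method from an open set of prices stays bounded away from the optimal cost. We then classify side constraints made of copies of one block, the other constraints being arbitrary. If the block reduces to equations in at most two variables each, a local rule terminates within a number of dual descents independent of the costs and of the tolerance ε. Every other block admits a problem on which all local runs with ε = 0 fail. It also admits problems, with costs depending on ε, on which all local runs need Ω(1/ε) dual descents.

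## 1. Introduction

Let $E$ be an $n\times m$ matrix, let $D$ be an $n'\times m$ matrix, and let $l<c$ be vectors in $\mathbb R^m$. We study the linear program

$$\text{Minimize } a^Tx\quad\text{subject to}\quad Ex=0,\quad Dx=b,\quad l\le x\le c. \tag{P}$$

The equations $Dx=b$ are the side constraints. We write $H=\{x\mid Dx=b,\ l\le x\le c\}$ and retain the two hypotheses of Tseng and Bertsekas [10]. All our examples satisfy them.

**Assumption A:** (P) has a feasible solution.

**Assumption B:** $D$ has rank $n'$, and at each extreme point of $H$ exactly $n'$ variables lie strictly between their bounds.

The relaxation method of [10] assigns prices to the rows of $E$ and keeps the side constraints in a subproblem. It reads descent directions from Tucker tableaus and minimizes the dual cost along them. It extends the methods of [3] and [9], and on a pure network with integer data and integer starting prices it terminates. In general it may take infinitely many steps without approaching the optimum; [10] refers to Appendix G of [8] for an example.

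Two remedies are given in [10]. One stops each step at the first breakpoint, and the other relaxes complementary slackness by a tolerance ε. A second difficulty, an endless sequence of primal steps, is removed in [10] merely by choosing the pivoting priorities well. This suggests asking whether a pivoting rule can remove the first difficulty too.

We answer this question for *local* runs, whose directions come from tableaus in which every basic variable is balanced. These include all runs that start each iteration from the constraint matrix, the choice singled out in §3 of [10]. We show the following.

(i) A single side constraint can defeat all local runs at once. The example is a four-node network whose redundant conservation equation is omitted. With the full incidence matrix, two side constraints suffice.

(ii) If the side constraints reduce to equations in at most two variables each, one local rule terminates. Its number of dual descents is bounded independently of $a$, ε and the starting prices. For ε = 0 the same rule terminates whenever $E$ has rank at most two. Thus the first example has the fewest possible rows in both $E$ and $D$.

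(iii) Take any block of side constraints that does not reduce in this way. Three copies of it, three further variables and a suitable three-row matrix $E$ defeat all local runs with ε = 0. Other data, with costs depending on ε, force at least $1/\varepsilon-2$ dual descents from a bounded initial gap. This matches the order of the bound implicit in §5.2 of [10].

The examples of nonconvergence known to us concern one prescribed method, such as cyclic coordinate search (Powell [6]), steepest descent (Wolfe [11]) or BFGS (Xie [12]). We borrow from Powell the use of three cyclically symmetric variables. Bach, Disser, Huiberts and Mosis [1] prove a lower bound for all pivoting rules, but it is a finite bound for the active-set method with a nonlinear objective. The rule in (ii) follows the classical idea of keeping zero residuals at zero, as in Barrodale and Roberts [2] and Fourer [4]. Our contribution is to show that decomposition can defeat this idea and every local substitute, and to determine when it does.

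In §2 we recall the method and define local runs. In §3 we give a condition under which such a run has no useful choice. In §4 we construct the network examples, in §5 we prove (ii) and (iii), and in §6 we discuss what remains open.

## 2. Dual Problem and Local Runs

The dual problem is to minimize over $p\in\mathbb R^n$ the function

$$q(p)=\max_{x\in H}\,(E^Tp-a)^Tx=\min_{\phi}\Big\{\sum_j g_j\big((E^Tp+D^T\phi)_j\big)-\phi^Tb\Big\}, \tag{1}$$

where $g_j(\tau)=\max\{(\tau-a_j)l_j,\ (\tau-a_j)c_j\}$. Its optimal value $q^*$ is the negative of the optimal cost of (P). By Assumption B the minimum in (1) is attained at a unique $\phi(p)$. The *tension* is $t=E^Tp+D^T\phi(p)$.

Fix $\varepsilon\ge0$. Column $j$ is *ε-balanced* if $|t_j-a_j|\le\varepsilon$, and $J(p)$ denotes the set of such columns. Put

$$I_j=\begin{cases}\{l_j\}&\text{if } t_j<a_j-\varepsilon,\\ [l_j,c_j]&\text{if } j\in J(p),\\ \{c_j\}&\text{if } t_j>a_j+\varepsilon.\end{cases}$$

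A vector $x$ satisfies *ε-complementary slackness* (ε-CS) with $p$ if $Dx=b$ and $x_j\in I_j$ for all $j$. When ε = 0 we drop the prefix. The *deficit* of $x$ is $d=Ex$. The vectors satisfying CS are the maximizers in (1), so

$$\partial q(p)=\{Ex\mid x\text{ satisfies CS with }p\},\qquad q(p)=p^TEx-a^Tx\ \text{ for each such }x. \tag{2}$$

To identify $\phi(p)$, it suffices to exhibit a multiplier and a vector $x\in H$ that together satisfy CS.

A *Tucker tableau* is specified by a basis of columns of

$$\begin{bmatrix}-I&0&E\\0&-I&D\end{bmatrix}. \tag{3}$$

The columns of (3) are indexed by the rows of $E$, the rows of $D$, and the variables. Suppose the index of row $s$ of $E$ is basic. Then *row $s$ of the tableau* gives the unique vector $(u,\pi,v)$ such that $v=E^Tu+D^T\pi$, $u_s=1$, and all other basic components are zero. In the *standard tableau* no variable is basic.

The method maintains a pair $(x,p)$ satisfying ε-CS and terminates when $d=0$. An iteration selects a *lever* $s$ with $d_s\ne0$ and an initial tableau in which $s$ is basic. It then pivots by the painted index algorithm of Rockafellar [7]. At each tableau it multiplies row $s$ by the sign of $d_s$ and tests whether

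$$C^\varepsilon\equiv\sum_j\min_{\xi\in I_j}v_j\xi-\pi^Tb>0. \tag{4}$$

For ε = 0 it may instead test the directional derivative of $q$. Either test certifies that $-u$ is a descent direction. The iteration ends in one of two ways:

- a *dual descent*, which moves $p$ to a minimizer of $q$ along $-u$ and recomputes $x$;
- a *primal rectification*, which changes only $x$.

For ε = 0 this is the method of §4 of [10], and for ε > 0 it is that of §5.2. We use two facts about it.

**(F1)** With the priorities of Proposition 2 of [10], each iteration is finite and only finitely many primal rectifications occur in succession.

**(F2)** A variable outside $J(p)$ is painted red, and the painted index algorithm never makes a red index basic ([7], Ch. 10).

We call a tableau *local* at $p$ if all its basic variables belong to $J(p)$. A run is *local* if each dual descent takes its direction from a local tableau. By (F2), this holds whenever each iteration starts from a local tableau, for example the standard one. We impose no other restriction. Levers, tableaus, primal vectors and minimizing stepsizes may be chosen at random, from the history of the run, or with knowledge of the optimal solution.

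For later use we record the progress estimate behind §5.2 of [10]. Let ε > 0 and $0\le\alpha\|v\|_\infty\le\varepsilon$. Between $t_j$ and $t_j-\alpha v_j$ the slope of $g_j$ lies in $I_j$. Using the multiplier $\phi(p)-\alpha\pi$ in (1) therefore gives

$$q(p-\alpha u)\le q(p)-\alpha C^\varepsilon.$$

Both $v$ and $C^\varepsilon$ range over finite sets determined by $E,D,b,l,c$. Hence there is a $\gamma>0$, depending only on these data, such that

$$\text{every dual descent lowers } q \text{ by at least }\gamma\varepsilon. \tag{5}$$

## 3. Forced Descent Directions

All our lower bounds use price vectors at which the remaining deficit can be confined to rows that meet no balanced column.

**Lemma 1** Let $\varepsilon\ge0$ and let $S$ be a nonempty set of rows of $E$. Suppose that

(a) $e_{sj}=0$ for all $s\in S$ and $j\in J(p)$;

(b) some $\bar d\in\partial q(p)$ has support $S$.

Then a local run cannot terminate at $p$, and any dual descent it makes from $p$ changes a single price $p_s$ with $s\in S$.

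**Proof:** All vectors satisfying ε-CS with $p$ agree outside $J(p)$. By (a) and (2), each has deficit $d_s=\bar d_s\ne0$ for $s\in S$. So the run cannot terminate at $p$.

Consider a local tableau and let $s\in S$. By (a), all its basic variables have a zero in row $s$ of (3). Since the basis is nonsingular, the index $s$ must be basic.

If the lever is outside $S$, it follows that $u_s=0$ for all $s\in S$. Then $u^T\bar d=0$, so neither $u$ nor $-u$ is a descent direction.

If the lever is $s\in S$, let $e_s$ be the $s$th coordinate vector. By (a), the vector $(e_s,0,E^Te_s)$ vanishes at all basic indexes other than $s$. It is therefore row $s$ of the tableau. Q.E.D.

The following consequence of the subgradient inequality locates the end of the step.

**Observation 1** Suppose $p'$ differs from $p$ only in coordinate $s$, and $\partial q(p')$ contains vectors whose $s$th components have opposite signs. Then $p'$ is the only minimizer of $q$ on the line $p+\mathbb Re_s$.

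## 4. Failure on Network Flow Problems with Side Constraints

Throughout this section ε = 0.

### 4.1. One Side Constraint

Take nodes $0,1,2,3$, with the indexes $1,2,3$ read cyclically. For $i=1,2,3$ introduce three arcs:

| arc | flow | bounds | cost |
|---|---|---|---|
| $(i,i+1)$ | $\rho_i$ | $[0,8]$ | $0$ |
| $(i,0)$ | $\sigma_i$ | $[0,4]$ | $0$ |
| $(i,0)$ | $w_i$ | $[0,1]$ | $-1$ |

We omit the redundant conservation equation of node 0, which amounts to fixing its price at zero. The deficits and the side constraint are

$$d_i=\rho_i-\rho_{i-1}+\sigma_i+w_i\quad(i=1,2,3),\qquad \sum_{i=1}^3(\rho_i+\sigma_i)=21. \tag{6}$$

Adding the three deficits shows that the only feasible flow is $\rho=(7,7,7)$, $\sigma=w=0$. Thus $q^*=0$. At an extreme point of $H$ at most one variable lies strictly between its bounds. Exactly one does, because the bounds on $\rho$ and $\sigma$ are even and 21 is odd. So Assumption B holds.

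Call $p$ a *ridge point of type $s$* if

$$(p_s,p_{s+1},p_{s+2})=(\eta,2\theta,\theta)\qquad\text{with }\theta>0,\ \eta>3\theta.$$

By symmetry it suffices to examine type 1. With the multiplier $\phi=-\theta$, the components of $t-a$ are

$$(\eta-3\theta,\ 0,\ -\eta)\ \text{ for }\rho,\qquad(\eta-\theta,\ \theta,\ 0)\ \text{ for }\sigma,\qquad p_i+1>0\ \text{ for }w_i.$$

CS is then satisfied exactly by the flows

$$\rho=(8,\,3+\lambda,\,0),\qquad\sigma=(4,\,4,\,2-\lambda),\qquad w=(1,1,1),\qquad|\lambda|\le2.$$

Hence $\phi(p)=-\theta$, and (2) and (6) give

$$\partial q(p)=\{(13,\lambda,-2\lambda)\mid|\lambda|\le2\},\qquad q(p)=3+13\eta. \tag{7}$$

The balanced arcs are those of $\rho_2$ and $\sigma_3$, and neither meets node 1. So Lemma 1 applies with $S=\{1\}$, and only $p_1$ can change.

Now let $p'=(\theta/2,\,2\theta,\,\theta)$. This is a ridge point of type 2, with parameters $\theta'=\theta/2$ and $\eta'=4\theta'$. By the rotated form of (7), the first components of its subgradients fill the interval $[-4,4]$. Observation 1 shows that the step from $p$ ends at $p'$. This leads to the main result of the section.

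**Proposition 1** For problem (6) there is a neighborhood of $(4,2,1)$ from which no local run with ε = 0 terminates. All dual costs of such a run exceed $q^*+3$. If the run starts at $(4,2,1)$, its dual cost after $k$ dual descents is $3+52\cdot2^{-k}$.

**Proof:** For a run starting at a ridge point, the assertions follow by induction from the discussion above. It remains to consider a point $p$ near $(4,2,1)$ with $p_2\ne2p_3$.

Since $q$ is polyhedral, (7) implies that near $(4,2,1)$

$$q(p)=3+13p_1+2\,|p_2-2p_3|. \tag{8}$$

In particular $p$ is not optimal. The maximizing flow at $p$ is the one above with $\lambda=2$ or $\lambda=-2$, and $\rho_2$ is the only balanced variable. The directions given by local tableaus are therefore, up to sign,

$$e_1,\quad e_2,\quad e_3,\quad e_2+e_3.$$

Along each of the last three, the line through $p$ crosses the plane $p_2=2p_3$ close to $p$. By (8) and convexity the crossing is the unique minimizer on the line, and it is a ridge point of type 1. Along $e_1$, Observation 1 shows that the unique minimizer is $(p_3/2,p_2,p_3)$, a ridge point of type 2. In every case the first dual descent reaches a ridge point. Q.E.D.

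Each step from a ridge point preserves the price differences across both balanced arcs. Without the side constraint these arcs would remain balanced. Here the multiplier changes from $-\theta$ to $-\theta/2$ during the line minimization, and both are lost.

*Note:* The example also defeats rules that use no tableaus. The set (7) is unchanged when its second and third coordinates are both negated. Consider any rule that chooses a descent direction as a function of $\partial q(p)$ and commutes with sign changes of the coordinates. At a ridge point of type $s$ it must choose a positive multiple of $-e_s$, so with line minimization it follows the same path. Euclidean steepest descent is one such rule.

### 4.2. The Full Incidence Matrix

In §6 of [10] every node has a price. To cover this case, attach to node 0 a second copy of the network, on nodes $1',2',3'$, with all arcs reversed. Give the copy its own side constraint and retain all seven conservation equations. Assumptions A and B hold as before, and again $q^*=0$.

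**Proposition 2** On this connected seven-node network with two side constraints, start from

$$p_0=0,\qquad(p_1,p_2,p_3)=-(p_{1'},p_{2'},p_{3'})=(4,2,1).$$

Then no local run with ε = 0 terminates, and all its dual costs exceed $q^*+6$.

**Proof:** Let $\hat q$ be the dual function of §4.1. When $p_0=0$,

$$q(p)=\hat q(p_1,p_2,p_3)+\hat q(-p_{1'},-p_{2'},-p_{3'}).$$

Suppose the two arguments are ridge points, of types $s$ and $r$. Taking $\lambda=0$ in both copies gives deficit $13$ at node $s$, deficit $-13$ at node $r'$, and zero at the other four nonzero nodes. Deficits sum to zero, so node 0 also has zero deficit.

No balanced arc meets $s$ or $r'$, so Lemma 1 applies with $S=\{s,r'\}$. Either possible descent moves one argument to its next ridge point and leaves the other argument and $p_0$ unchanged. The result follows by induction and (7). Q.E.D.

## 5. Finite Convergence of Local Runs

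We call $D$ *removable* if its null space has a basis of vectors with pairwise disjoint supports. This includes the case $n'=0$.

Equivalently, row operations reduce $D$ to a matrix with at most two nonzeros in each row. Indeed, given such a basis, we can tie the variables of each support to one of them and fix the variables outside all supports. Conversely, join two variables when they share a two-variable equation. Each connected component then contributes at most one dimension to the null space.

A block diagonal matrix with removable blocks is removable, and it remains so when zero columns are appended. Propositions 3(a) and 4 therefore cover complementary cases of side constraints made of copies of one block.

### 5.1. A Finite Local Rule

Write $J=J(p)$ and define

$$W(p)=\{Ez\mid Dz=0,\ z_j=0\text{ for }j\notin J\}.$$

Call $p$ *stationary* if $d\in W(p)$. This does not depend on which vector satisfying ε-CS is used to compute $d$.

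Suppose $p$ is not stationary, and consider the subspace

$$V=\{(u,\pi)\mid(E^Tu+D^T\pi)_j=0\text{ for all }j\in J\}.$$

Its projection on the $u$ coordinates is $W(p)^\perp$. Since $V$ is spanned by its nonzero vectors of minimal support, one of them has $u^Td>0$. Choose $s$ with $u_sd_s>0$.

By minimality, the hyperplane orthogonal to $(u,\pi)$ is spanned by the columns of (3) indexed by $J$ and by the zero components of $(u,\pi)$. Select a basis of the hyperplane from these columns and add the index $s$. The result is a local tableau whose row $s$, multiplied by the sign of $d_s$, is a positive multiple of $(u,\pi,v)$. This row passes the test (4), because $v_J=0$ gives

$$C^\varepsilon=v^Tx-\pi^Tb=u^Td>0.$$

Thus the following rule defines a local run.

**Rule R** If $p$ is not stationary, make a dual descent along the direction $-u$ just constructed. If $p$ is stationary, iterate from the standard tableau with the priorities of (F1). Always take the smallest minimizing stepsize.

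**Proposition 3**

(a) Let $D$ be removable. There is a number $K$, depending only on $E,D,b,l,c$, such that Rule R terminates after at most $K$ dual descents for every $a$, every $\varepsilon\ge0$ and every starting pair.

(b) Let $E$ have rank at most two and let ε = 0. Then for any $D$, Rule R terminates after at most $2\cdot3^m+1$ dual descents.

**Proof:** By (F1) it suffices to bound the number of dual descents.

We first count stationary points, for arbitrary $D$. There are at most $3^m$ patterns $(I_1,\dots,I_m)$. At a stationary point the system

$$E\hat x=0,\qquad D\hat x=b,\qquad\hat x_j\in I_j\ \ (j\notin J)$$

is solvable, with no bounds imposed on $\hat x_J$. Fix one solution $\hat x$ for each pattern for which a solution exists. If $x^0$ satisfies exact CS with the stationary point $p$, then $x^0$ and $\hat x$ agree outside $J$. Hence

$$|q(p)+a^T\hat x|=|(t-a)^T(x^0-\hat x)|\le\kappa\varepsilon, \tag{9}$$

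where $\kappa$ depends only on $E,D,b,l,c$. By (5) and (9), a run visits at most $K_0=3^m(1+2\kappa/\gamma)$ stationary price vectors. For ε = 0 the same bound follows from (9) and the strict decrease of $q$.

(a) Let $z^1,\dots,z^{m-n'}$ be a basis of the null space of $D$ with disjoint supports, and let $\bar x\in H$. Then $H$ consists of the vectors $\bar x+\sum_k\theta_kz^k$, where each $\theta_k$ ranges independently over an interval $[\alpha_k,\beta_k]$. Writing $\tau_k=(E^Tp-a)^Tz^k$, we have

$$q(p)=(E^Tp-a)^T\bar x+\sum_k\max\{\alpha_k\tau_k,\ \beta_k\tau_k\}. \tag{10}$$

Take $\theta_k=\beta_k$ if $\tau_k\ge0$ and $\theta_k=\alpha_k$ otherwise. This gives a maximizing extreme point with at least one variable at a bound in each support. By Assumption B each support has exactly one such variable $j_k$, and all its other variables are balanced. Since $(t-a)^Tz^k=\tau_k$,

$$t_{j_k}-a_{j_k}=\tau_k/z^k_{j_k}.$$

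So whether the support of $z^k$ lies in $J(p)$ depends only on $\tau_k$, and it does lie there when $\tau_k=0$. The space $W(p)$ is spanned by the vectors $Ez^k$ for which this inclusion holds.

A step from a nonstationary point has $u\perp W(p)$, so it leaves the corresponding $\tau_k$ unchanged. It ends at a breakpoint of (10) along the line, where $\tau_k=0$ for some $k$ with $u^TEz^k\ne0$. Thus the step strictly enlarges $W(p)$. At most $n$ successive price vectors can therefore be nonstationary, and we may take $K=(n+1)(K_0+1)$.

(b) Every step ends at a point where $q$ is not differentiable. By (2), $W(p)\ne\{0\}$ at such a point. Consider any step after the first, from $p$ to $p'$. We claim that the segment $[p,p']$ contains a stationary point.

Suppose $p$ itself is not stationary. Then $\dim W(p)=1$ and $v_J=0$. Until a new column becomes balanced, $x$ continues to satisfy CS with $p-\alpha u$, the tension is $t-\alpha v$, and $q$ decreases at the constant rate $u^Td$. Since $q$ is bounded below, a new column $j$ with $v_j\ne0$ becomes balanced at some point $\tilde p\in[p,p']$.

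The columns of $D$ indexed by $J$ have rank $n'$ [cf. Assumption B]. So there is a vector $z$ supported on $J\cup\{j\}$ with $Dz=0$ and $z_j=1$. For this vector,

$$u^TEz=v^Tz=v_j\ne0.$$

Hence $W(\tilde p)$ has dimension two and equals the range of $E$. So $\tilde p$ is stationary, as claimed.

By (9), each interval $[q(p'),q(p)]$ therefore contains one of at most $3^m$ fixed numbers. Each number belongs to at most two of these intervals, which gives the bound. Q.E.D.

Part (a) shows that decomposition causes the failure in §4. In problem (6), translate $x$ by the feasible flow and treat the side constraint as a fourth row of $E$. Rule R then solves the same linear program in finitely many steps.

### 5.2. Side Constraints that are not Removable

**Proposition 4** Let $D_0$ have full row rank and not be removable. Let $D$ consist of three diagonal copies of $D_0$, followed by three zero columns.

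(a) There are a problem (P) with this $D$ and $n=3$, and a starting price vector, for which no local run with ε = 0 terminates. All dual costs of such a run exceed $q^*+1$.

(b) There are data $E,b,l,c$, with $n=3$, having the following property. For each $\varepsilon\in(0,\frac12)$ there are costs $a$ and a starting vector $p^0$ with $q(p^0)-q^*\le7$ from which no local run terminates in fewer than $1/\varepsilon-2$ dual descents.

**Proof:** We treat $D_0=[1\ 1\ 1]$ here and reduce the general case to it in Appendix A.

For $i=1,2,3$, block $i$ has variables $X_{i1},X_{i2},X_{i3}\in[0,2]$ with sum 1. There are also three variables $w_i\in[0,6]$ outside the side constraints. The variable $w_i$ has cost $-1$ and column $e_i$ in $E$. The remaining data are given below. The entries of each column of $E$ are listed in the cyclic row order $(i,i+1,i+2)$, and $\delta>0$ will be chosen later.

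| | $X_{i1}$ | $X_{i2}$ | $X_{i3}$ |
|---|---|---|---|
| columns for (a) | $(0,-3,0)$ | $(0,-1,-4)$ | $(-1,0,-4)$ |
| costs for (a) | $0$ | $0$ | $0$ |
| columns for (b) | $(0,-4,0)$ | $(0,-2,-2)$ | $(-1,0,-3)$ |
| costs for (b) | $0$ | $2\delta$ | $3\delta$ |

A feasible solution has all $X_{i1}=1$, with all $w_i=3$ in (a) and all $w_i=4$ in (b). Assumption B holds because an extreme point has one variable equal to 1 in each block and all other variables at bounds.

Let $y_{ik}$ be the component of $E^Tp-a$ belonging to $X_{ik}$, and let $\mu_i=\max_ky_{ik}$. The multiplier of block $i$ is $-\mu_i$, and the corresponding components of $t-a$ are $y_{ik}-\mu_i$.

(a) At $p=\theta(4,2,1)$ with $0<\theta\le1$,

$$(y_{ik})=\theta\begin{bmatrix}-6&-6&-8\\-3&-17&-18\\-12&-12&-9\end{bmatrix}.$$

The balanced variables are $X_{11},X_{12},X_{21},X_{33}$, and their columns all vanish in row 1. The vectors satisfying CS are given by

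$$X_{11}=\tfrac12-\lambda,\quad X_{12}=\tfrac12+\lambda,\quad X_{21}=X_{33}=1,\quad w=(6,6,6),\qquad|\lambda|\le\tfrac12, \tag{11}$$

with all other variables zero. Their deficits are $(6,2\lambda,-4\lambda)$, and $q(p)=18+24\theta$.

By Lemma 1 only $p_1$ can change. The point $(\theta/2,2\theta,\theta)$ is a cyclic rotation of $(\theta/2)(4,2,1)$, so by Observation 1 the step ends there. By symmetry and induction, a local run from $(4,2,1)$ never terminates and always has $q>18$.

On the other hand, the entries of each block column sum to at least $-5$. Adding the equations $Ex=0$ gives $\sum_iw_i\le15$ for every feasible solution. Hence $q^*\le15$.

(b) Let $N=\lceil1/\varepsilon\rceil-1\ge2$ and $\delta=1/N$, so that $\delta>\varepsilon$. At $p=(\theta+\delta,\ \theta,\ \theta-\delta)$ with $-1+2\delta\le\theta\le0$,

$$(y_{ik}+4\theta)=\delta\begin{bmatrix}0&0&-1\\4&-2&-6\\-4&-4&-2\end{bmatrix}.$$

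The same four variables are balanced. Every other variable, including each $w_i$, has $|t_j-a_j|\ge\delta>\varepsilon$. The vectors satisfying CS are again (11), now with deficits $(6,2\lambda,-2\lambda)$.

By Lemma 1 a local run cannot terminate at $p$ and can change only $p_1$. The point $(\theta-2\delta,\theta,\theta-\delta)$ is a cyclic rotation of the point with parameter $\theta-\delta$. If this parameter is still in the stated range, Observation 1 shows that the step ends there.

A run starting with $\theta=0$ must therefore make a dual descent at each of $\theta=0,-\delta,\dots,-(N-2)\delta$ before it can terminate. These are $N-1\ge1/\varepsilon-2$ descents. Finally $q(p^0)=18+2\delta\le19$, while the feasible solution above shows that $q^*\ge12$. Q.E.D.

By (5), every run on the problems of part (b) has at most $7/(\gamma\varepsilon)$ dual descents, where $\gamma$ does not depend on ε. So the order $1/\varepsilon$ is exact on this family, even for the best local run.

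## 6. Conclusion and Extensions

We have shown that a local pivoting rule cannot in general replace the modifications of [10]. For side constraints made of copies of one block, with arbitrary $E$ and further variables allowed, it can do so exactly when the block is removable. For every other block it cannot even improve the worst-case dependence on ε.

The restriction to local runs matters. In §4.1, making $\rho_1$ and $\rho_2$ basic gives the direction $-(1,1,1)$, and at a ridge point of type 1 this uses just one unbalanced variable. From the $k$th point of the run in Proposition 1, a long step in this direction reaches the dual cost $9\cdot2^{-k}$. This is below the limiting value 3 when $k\ge2$. In particular, our lower bounds do not cover implementations that keep unbalanced variables basic after a price change.

We have not decided whether some run with line minimization always terminates when all tableaus are allowed. Natura [5] proves that short walks along elementary vectors exist in every polyhedron, but his walks use maximal feasible steps and have no reoptimized multipliers.

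Two network cases also remain open. The first is that of a full incidence matrix with a single side constraint. The second is the multicommodity problem of §6 of [10], where $D=[I\ \cdots\ I]$. With two commodities this matrix is removable, and Proposition 3 applies. With three it is not, but the matrix $E$ of Proposition 4 is not of multicommodity form.

## Appendix A

In this appendix we prove Proposition 4 for an arbitrary matrix $D_0$ of full row rank $n_0$ that is not removable. We denote its $j$th column by $D_{0j}$.

Multiply $D_0$ by the inverse of one of its basis matrices. Some row $\omega^TD_0$ of the product has at least three nonzeros, since otherwise $D_0$ would be removable. This row vanishes on a set $F$ of $n_0-1$ basic columns, which form a basis of $\omega^\perp$. Choose three columns $j_1,j_2,j_3$ on which the row is nonzero, and let $G$ be the set of columns outside $F\cup\{j_1,j_2,j_3\}$.

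Scale $\omega$ so that the numbers $\nu_k=\omega^TD_{0j_k}$ satisfy $|\nu_k|\ge1$. Then choose a right hand side $b_0$ with $\omega^Tb_0=1$. With $X_k=\nu_kx_{j_k}$, the system $D_0x=b_0$ is equivalent to

$$X_1+X_2+X_3=1-\sum_{j\in G}(\omega^TD_{0j})\,x_j, \tag{A.1}$$

together with equations expressing $x_F$ as an affine function of the other variables. In each of the three blocks we choose the data as follows.

1. The variable $x_{j_k}$ has the bounds corresponding to $0\le X_k\le2$. Its cost and its column of $E$ are $\nu_k$ times those of $X_{ik}$ in §5.2.
2. The variables in $G$ have zero columns in $E$ and cost $M=1+9\max_j|\omega^TD_{0j}|$. Their bounds are $[0,\zeta]$, with $\zeta>0$ so small that the right side of (A.1) stays in $[0.9,1.1]$.
3. The variables in $F$ have zero columns in $E$ and zero cost. Their bounds are so wide that they are never attained.

At every point of the block's polytope, the variables in $F$ and at least one $x_{j_k}$ lie strictly between their bounds. These are $n_0$ variables, and an extreme point cannot have more. So Assumption B holds. The feasible solutions of §5.2 extend by setting $x_G=0$, so Assumption A holds.

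At every price vector used in §5.2 we have $|\mu_i|\le9$. Give block $i$ the multiplier $-\mu_i\omega$. Then

$$t_j-a_j=\begin{cases}0&\text{if } j\in F,\\ \nu_k(y_{ik}-\mu_i)&\text{if } j=j_k,\\ -\mu_i\,\omega^TD_{0j}-M\le-1&\text{if } j\in G.\end{cases}$$

The vectors satisfying CS are therefore those of §5.2, extended by $x_G=0$, and $q$ and $\partial q$ are unchanged at these price vectors. Since $|\nu_k|\ge1$, the only new ε-balanced variables are those in $F$, whose columns in $E$ vanish. Lemma 1 and Observation 1 thus force the same steps as before.

In (a), every feasible solution has $\sum_iw_i\le15\cdot1.1$, and the variables in $G$ add nonnegative cost. So $q^*\le16.5$, while the run has $q>18$. In (b), the bound $q^*\ge12$ still holds. Q.E.D.
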